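# A Scalar Proof of the Bahadur Representation for One-Round Distributed M-Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Bao and Xiong (2021) is a Bahadur representation for their one-round CASE estimator. We give a short proof based on scalar tail bounds, one net of the sphere and one linear identity. It uses no matrix concentration inequality, drops two of the five conditions, and removes one term from the failure probability. The published statement needs a correction. Its sub-Gaussian condition, read literally, forces the gradient noise to vanish, and in that reading the statement is a special case of ours. Under the usual reading it is false when there are few machines. We prove it for every number of machines with the one missing term restored, which affects none of the rates. We also recover the published bound unchanged when the gradient noise is nondegenerate and the number of machines is at least logarithmic, and we show that neither restriction can be dropped.

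## 1 Introduction

When a sample is spread over many machines, it is attractive to let each machine fit its own model and send a single vector to a master. Inference from such a procedure rests on a Bahadur representation, which writes the estimation error as an average of independent terms plus a small remainder.

Let $l(X,\cdot):\mathbb R^p\to\mathbb R$ be a convex, twice differentiable loss, with target
$$\theta^*=\arg\min_{\theta\in\mathbb R^p}\mathbb E\,l(X,\theta).$$
Bao and Xiong (2021) estimate $\theta^*$ by a weighted average of local minimizers, using Hessians computed on the master as weights. Their Theorem 4.1 is a Bahadur representation for this estimator, called CASE. We have two aims:

1. Prove the representation with elementary tools, allowing the dimension to grow and assuming only finitely many moments of the Hessian.
2. Determine when the remainder bound holds in its published form.

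### 1.1 Related Work

Hessian-weighted aggregation is due to Lin and Xi (2011). The standard analysis of one-round estimators under moment conditions is that of Zhang et al. (2013), on which Jordan et al. (2019) and Tepavčević et al. (2026) also rely. It requires each empirical Hessian to be close to its mean in spectral norm, and proves this with a matrix moment inequality (Chen et al., 2012). Bao and Xiong adopt the same conditions, and their failure probability contains the term $(\log(2p)/n)^{K/2}$ that this method produces. We did not have access to their supplement, so our comparison is with their main text and with this standard analysis.

Kuchibhotla (2018) derives deterministic expansions of smooth M-estimators from the Banach fixed point theorem. His inequality (11) contains the single-sample analogue of the term that we restore. We locate the minimizers by convexity instead, as in Hjort and Pollard (1993).

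Sums of nonnegative variables have sub-Gaussian lower tails under a second moment condition (Maurer, 2003). Oliveira (2016) proved a matrix version, stronger than the eigenvalue estimate needed here, by a PAC-Bayesian argument. Bartl and Mendelson (2021) use one-sided Hessian bounds in stochastic optimization. We borrow this one-sided viewpoint but invoke none of these theorems.

### 1.2 Our Contributions

1. **A simpler proof.** The remainder bound contains the Hessian fluctuations explicitly, so there is no need to prove that they are small. Only a lower bound on the Hessians is required. Convexity makes this a scalar lower-tail estimate, which can share a net with the gradient estimate. The whole proof is in Appendices A and B.
2. **A sharper result.** We need neither a compact parameter space nor a separation condition. The term $(\log(2p)/n)^{K/2}$ disappears, and a maximum over machines becomes an average.
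3. **A correction.** The published remainder omits the cost of replacing the master's Hessian by the population Hessian. Proposition 3.1 shows when this omission is harmless and when it is not.

### Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\operatorname{avg}_k=(m+1)^{-1}\sum_{k=0}^m$. Unless stated otherwise, constants depend only on $\lambda_-,\lambda_+,L,M,\rho,K$ of Section 3, and not on $n,m,p$.

## 2 Distributed M-Estimator

There are $m+1\ge2$ machines, and machine $0$ is the master. Machine $k$ holds $n$ observations $\{X_i:i\in\mathcal H_k\}$, and all $N=(m+1)n$ observations are i.i.d. Put
$$L_k(\theta)=\frac1n\sum_{i\in\mathcal H_k}l(X_i,\theta),\qquad \mathbf H_k(\theta)=\nabla^2L_k(\theta),\qquad \hat\theta_k=\arg\min_{\theta\in\mathbb R^p} L_k(\theta).$$
With $A=\operatorname{avg}_k\mathbf H_0(\hat\theta_k)$, the two estimators of Bao and Xiong are
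$$\hat\theta_{\rm CASE}=A^{-1}\operatorname{avg}_k\mathbf H_0(\hat\theta_k)\hat\theta_k,\tag{2.1}$$
$$\hat\theta_{\text{Pen-CASE}}=\arg\min_\theta\Big\{\tfrac12\theta^\top A\theta-\theta^\top A\hat\theta_{\rm CASE}+\lambda_n\|\theta\|_1\Big\}.\tag{2.2}$$
For quantities evaluated at $\theta^*$ we abbreviate
$$g_k=\nabla L_k(\theta^*),\qquad \bar g=\operatorname{avg}_kg_k,\qquad H_k=\mathbf H_k(\theta^*),\qquad \mathbf I=\mathbb E\nabla^2l(X,\theta^*).$$
The Bahadur remainder $u_n$ is defined by
$$\theta^*-\hat\theta_{\rm CASE}=\mathbf I^{-1}\bar g+u_n.$$

## 3 Theoretical Results

Let $U$ be the closed ball of radius $\rho\in(0,1)$ about $\theta^*$. We keep Bao and Xiong's numbering of the conditions. Their compactness condition (C1) and separation condition (C2) are not needed.

**(C3)** The eigenvalues of $\mathbf I$ lie in $[\lambda_-,\lambda_+]$, where $\lambda_->0$.

**(C4)** For some $K\ge2$ and $L,M>0$, we have $\mathbb E\|\nabla^2l(X,\theta^*)-\mathbf I\|^K\le L^K$, and $\nabla^2l(X,\cdot)$ is $M(X)$-Lipschitz on $U$ with $\mathbb EM(X)^K\le M^K$.

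**(C5)** $\mathbb E\exp\big(t\,v^\top\nabla l(X,\theta^*)\big)\le e^{t^2}$ for all unit vectors $v$ and all $t\in\mathbb R$.

The printed version of (C5) has $|v^\top\nabla l|$ in the exponent. That version implies ours, so our results apply to it. However, it gives $1+t\,\mathbb E|v^\top\nabla l|\le e^{t^2}$, and letting $t\downarrow0$ forces $\nabla l(X,\theta^*)=0$ almost surely. We therefore work with the usual condition above.

As in the original paper, let
$$B_k=\frac{M\|g_k\|}{(1-\rho)^2\lambda_-^2}+\frac{\|H_k-H_0\|}{(1-\rho)\lambda_-}.$$
We also put $R_n=\operatorname{avg}_k\|g_k\|B_k$, so that $R_n\le\max_k\|g_k\|B_k$.

### 3.1 CASE Estimator

Theorem 4.1 of Bao and Xiong asserts that
$$\|u_n\|\le C\max_{0\le k\le m}\|g_k\|B_k\tag{3.1}$$
with probability at least
$$1-m\Big(2e^{-c_0n+2p}+c_1n^{-K/2}+c_2\big(\log(2p)/n\big)^{K/2}\Big).\tag{3.2}$$
Our main result is the following.

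**Theorem 3.1.** *Under (C3)–(C5), there are constants $c_0,c_1>0$ and an event $\mathcal E$ with*
$$\mathbb P(\mathcal E^c)\le\delta_n:=m\big(2e^{-c_0n+2p}+c_1n^{-K/2}\big)$$
*on which $\hat\theta_{\rm CASE}$ is well defined and*
$$\big\|\theta^*-\hat\theta_{\rm CASE}-H_0^{-1}\bar g\big\|\le\frac{256}{\lambda_-}R_n,\tag{3.3}$$
$$\|u_n\|\le\frac{256}{\lambda_-}R_n+\frac4{\lambda_-^2}\|H_0-\mathbf I\|\,\|\bar g\|.\tag{3.4}$$

Under the printed form of (C5) we have $\bar g=0$, so (3.4) contains the published theorem as literally stated. Under the usual form, (3.3) shows that the published bound is always valid when the linear term uses $H_0^{-1}$. The next result describes when the last term of (3.4) can be omitted.

**Proposition 3.1.**

*(i) Assume (C3)–(C5) and $\mathbb E\|\nabla l(X,\theta^*)\|^2\ge\gamma p$ for some $\gamma>0$. There are $C,q>0$, which may depend on $\gamma$, such that (3.1) holds with probability at least $1-\delta_n-2e^{-qm}$. In particular, the published statement (3.1)–(3.2) holds whenever $m\ge\frac{K}{2q}\log n$.*

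*(ii) There is a fixed least squares model with $p=1$, satisfying (C1)–(C5), with the following property. For every $C>0$ there is $\kappa>0$ such that, for all large $n$ and all $m$, (3.1) fails with probability at least $\kappa^{m+1}$. Hence no choice of constants makes (3.1)–(3.2) true when $m=o(\log n)$.*

For a fixed model the condition on $\gamma$ is no restriction, since either it holds for some $\gamma$ or $\bar g=0$ almost surely. It is needed for constants that are uniform over models (Remark C.1).

The rate and the limit law that Bao and Xiong deduce from their theorem hold with no lower bound on $m$ and no nondegeneracy condition.

**Corollary 3.1.** *Assume (C3)–(C5). If $\delta_n\to0$, then*
$$\|u_n\|=O_{\mathbb P}(p/n),\qquad\|\hat\theta_{\rm CASE}-\theta^*\|=O_{\mathbb P}\big(\sqrt{p/N}+p/n\big).$$
*If $m=o(\sqrt N/p)$, then $\sqrt N\|u_n\|\to0$ in probability. For a fixed model it follows that*
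$$\sqrt N(\hat\theta_{\rm CASE}-\theta^*)\xrightarrow{d}\mathcal N\big(0,\ \mathbf I^{-1}\operatorname{Cov}(\nabla l(X,\theta^*))\,\mathbf I^{-1}\big).$$

### 3.2 Pen-CASE Estimator

The same argument gives their Theorem 4.3, which needs no correction.

**Theorem 3.2.** *Assume (C3)–(C5), and let $\theta^*$ have $s$ nonzero coordinates. On $\mathcal E$, every $\lambda_n\ge2\|\bar g\|_\infty+96R_n$ gives*
$$\|\hat\theta_{\text{Pen-CASE}}-\theta^*\|\le6\sqrt s\,\lambda_n/\lambda_-.$$

## Appendix A: The Good Event

The proof of Theorem 3.1 quotes two textbook facts.

**(F1)** For i.i.d. centered real variables $\xi_i$ and $K\ge2$, we have $\mathbb E|n^{-1}\sum_{i\le n}\xi_i|^K\le C_Kn^{-K/2}\,\mathbb E|\xi_1|^K$. This is the Marcinkiewicz–Zygmund inequality (Chow and Teicher, 1997, §10.3). For $K=2$ it is the formula for the variance of a mean.

**(F2)** For $0<\varepsilon\le1$, the unit sphere of $\mathbb R^p$ has an $\varepsilon$-net of at most $(3/\varepsilon)^p$ points (Vershynin, 2018, Corollary 4.2.13).

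Set $\mu=\lambda_-$, $\sigma=L+\lambda_+$ and $r=\min\{\rho,\mu/(8M)\}$. Call machine $k$ *good* if
$$\frac1n\sum_{i\in\mathcal H_k}M(X_i)\le2M,\qquad\lambda_{\min}(H_k)\ge\frac\mu2,\qquad\|g_k\|<\frac{\mu r}4.$$
Let $\mathcal E$ be the event that every machine is good.

**Lemma A.1.** *There are $c_0,c_1>0$ such that $\mathbb P(\mathcal E^c)\le\delta_n$.*

*Proof.* Fix $k$ and write $Y_i=\nabla^2l(X_i,\theta^*)$, so that $\mathbb E\|Y_i\|^K\le\sigma^K$. Apply (F1) and Markov's inequality to the scalars $M(X_i)$ and $\|Y_i\|$, after centering them. Outside an event of probability at most $2^{K+1}C_Kn^{-K/2}$,
$$\frac1n\sum_{i\in\mathcal H_k}M(X_i)\le2M,\qquad\|H_k\|\le\frac1n\sum_{i\in\mathcal H_k}\|Y_i\|\le2\sigma.\tag{A.1}$$

Fix a unit vector $v$. Convexity gives $v^\top Y_iv\ge0$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$,
$$\mathbb Ee^{-t\,v^\top Y_iv}\le e^{-t\mu+t^2\sigma^2/2}\qquad(t\ge0).$$
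Chernoff's bound, applied to this with $t=\mu/(4\sigma^2)$ and to (C5) with $t=\mu r/16$, gives
$$\mathbb P\big(v^\top H_kv\le3\mu/4\big)\le e^{-cn},\qquad\mathbb P\big(v^\top g_k\ge\mu r/8\big)\le e^{-cn},$$
where $c=\min\{\mu^2/(32\sigma^2),\ \mu^2r^2/256\}$.

Take a net as in (F2) with $\varepsilon=\mu/(16\sigma)\le1/16$. Let $P$ be the probability that one of these two events occurs at some point of the net. Then $P\le e^{ap-cn}$, where $a=\log(6/\varepsilon)>2$. Since $P\le1$,
$$P\le P^{2/a}\le e^{2p-c_0n},\qquad c_0=2c/a.$$

Suppose that (A.1) holds and that neither event occurs on the net. Approximating an arbitrary unit vector by a net point gives
$$\lambda_{\min}(H_k)\ge\frac{3\mu}4-2\varepsilon\|H_k\|\ge\frac\mu2,\qquad(1-\varepsilon)\|g_k\|<\frac{\mu r}8.$$
So machine $k$ is good. A union bound over the $m+1\le2m$ machines proves the lemma with $c_1=2^{K+2}C_K$. ∎

## Appendix B: Proof of Theorem 3.1

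We work on $\mathcal E$, and the argument is now deterministic.

**Step 1: the local estimators.** Each $\mathbf H_k(\cdot)$ is $2M$-Lipschitz on $U$. Hence
$$\lambda_{\min}(\mathbf H_k(\theta))\ge\mu/2-2Mr\ge\mu/4\qquad\text{whenever }\|\theta-\theta^*\|\le r.\tag{B.1}$$
For a unit vector $v$, the slope of $t\mapsto L_k(\theta^*+tv)$ is therefore at least $\mu t/4-\|g_k\|$ on $[0,r]$. By convexity the slope is nondecreasing, and $4\|g_k\|/\mu<r$. So the slope is positive for all $t>4\|g_k\|/\mu$.

It follows that $L_k$ attains its minimum, and does so only within that distance of $\theta^*$. The minimizer is unique by (B.1). Thus $\Delta_k=\hat\theta_k-\theta^*$ satisfies
$$\|\Delta_k\|\le4\|g_k\|/\mu<r.\tag{B.2}$$
Applying (B.1) and the Lipschitz bound to each $\mathbf H_0(\hat\theta_k)$, we get
$$\lambda_{\min}(A)\ge\frac\mu4,\qquad\|A-H_0\|\le\frac{8M}\mu\operatorname{avg}_k\|g_k\|.\tag{B.3}$$
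In particular $\hat\theta_{\rm CASE}$ is well defined.

**Step 2: aggregation.** Since $\nabla L_k(\hat\theta_k)=0$,
$$\mathbf H_0(\hat\theta_k)\Delta_k+g_k=\int_0^1\big[\mathbf H_0(\hat\theta_k)-\mathbf H_k(\theta^*+t\Delta_k)\big]\Delta_k\,dt.$$
The bracket has norm at most $\|H_k-H_0\|+2M(1+t)\|\Delta_k\|$. By (B.2), the integral has norm at most
$$\big(\|H_k-H_0\|+3M\|\Delta_k\|\big)\|\Delta_k\|\le48\|g_k\|B_k.$$
Put $\Delta=\hat\theta_{\rm CASE}-\theta^*$. Definition (2.1) says that $A\Delta=\operatorname{avg}_k\mathbf H_0(\hat\theta_k)\Delta_k$, so averaging over $k$ gives
$$\|A\Delta+\bar g\|\le48R_n.\tag{B.4}$$

**Step 3: the linear term.** For $J\in\{H_0,\mathbf I\}$ we have the identity
$$A(\Delta+J^{-1}\bar g)=(A\Delta+\bar g)+(A-H_0)J^{-1}\bar g+(H_0-J)J^{-1}\bar g.$$
Both choices satisfy $\|J^{-1}\|\le2/\mu$. By (B.3) and Jensen's inequality, the middle term has norm at most $16M\mu^{-2}(\operatorname{avg}_k\|g_k\|)^2\le16R_n$. Therefore
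$$\|\Delta+J^{-1}\bar g\|\le\frac4\mu\Big(64R_n+\|H_0-J\|\,\|J^{-1}\bar g\|\Big).$$
Taking $J=H_0$ gives (3.3). Taking $J=\mathbf I$, for which $\|\mathbf I^{-1}\|\le1/\mu$, gives (3.4). ∎

## Appendix C: Proofs of the Remaining Results

Nothing in this appendix is used in the proof of Theorem 3.1.

We first record some moment bounds. By (C5), each coordinate $Z$ of $\sqrt n\,g_k$ or $\sqrt N\,\bar g$ satisfies $\mathbb Ee^{tZ}\le e^{t^2}$. Hence $\mathbb EZ=0$, $\mathbb EZ^2\le2$ and $\mathbb EZ^4\le24\,\mathbb E\cosh Z\le66$. Also, by independence,
$$\mathbb E\|H_k-\mathbf I\|_F^2=n^{-1}\mathbb E\|\nabla^2l(X,\theta^*)-\mathbf I\|_F^2\le pL^2/n.$$
Thus
$$\mathbb E\|g_k\|^2\le\frac{2p}n,\qquad\mathbb E\|\bar g\|^2\le\frac{2p}N,\qquad\mathbb E\|H_k-\mathbf I\|^2\le\frac{pL^2}n.\tag{C.1}$$

### C.1 Proof of Proposition 3.1

**(i)** The variable $V=n\|g_j\|^2/p$ has $\mathbb EV\ge\gamma$ and, by Jensen's inequality, $\mathbb EV^2\le66$. The Paley–Zygmund inequality $\mathbb P(V\ge\mathbb EV/2)\ge(\mathbb EV)^2/(4\mathbb EV^2)$ gives $\mathbb P(V\ge\gamma/2)\ge2q$, where $q=\gamma^2/528$. By (C.1) and Markov's inequality, each machine $j$ therefore satisfies both
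$$\|g_j\|^2\ge\frac{\gamma p}{2n}\qquad\text{and}\qquad\|H_j-\mathbf I\|^2\le\frac{pL^2}{qn}$$
with probability at least $q$. By independence, such a machine exists with probability at least $1-e^{-qm}$.

Chernoff's bound on a $1/2$-net gives
$$\mathbb P\big(\|\bar g\|>8\sqrt{p/n}\big)\le6^pe^{-4(m+1)p}\le e^{-qm}.$$
Outside these two exceptional events, there is a $j$ for which both $\|\bar g\|$ and $\|H_j-\mathbf I\|$ are at most $C'\|g_j\|$, with $C'$ a constant. Then
$$\|H_0-\mathbf I\|\,\|\bar g\|\le\big(\|H_j-H_0\|+C'\|g_j\|\big)\,C'\|g_j\|\le C''\|g_j\|B_j,$$
and (3.4) gives (3.1). If $m\ge\frac K{2q}\log n$, then $2e^{-qm}\le2n^{-K/2}$, which is absorbed by increasing $c_1$.

**(ii)** Let $X$ be uniform on $\{\pm\frac12,\pm1\}$ and let $l(x,\theta)=(x\theta-1)^2/2$. Then $\theta^*=0$ and $\mathbf I=5/8$. Conditions (C3)–(C5) hold for every $K$, with $\lambda_-=\rho=1/2$ and $\lambda_+=L=M=1$. Bao and Xiong's (C1) holds with parameter space $[-3,3]$. Their (C2) holds because $l(X,\theta)-l(X,0)\ge\theta^2/8-|\theta|\to\infty$ as $|\theta|\to\infty$.

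The Hessians do not depend on $\theta$, so $\hat\theta_{\rm CASE}=-\operatorname{avg}_k(g_k/H_k)$. Consequently
$$u_n=-\operatorname{avg}_k\frac{g_k(H_k-\mathbf I)}{H_k\mathbf I},\qquad B_k=16|g_k|+4|H_k-H_0|.$$
The variables $X$ and $X^2$ are uncorrelated and nonconstant, so $\sqrt n\,(g_k,H_k-\mathbf I)$ has a nondegenerate Gaussian limit. Hence there is $\kappa>0$ such that, for large $n$, this vector lies in $[1,2]\times[73C,73C+1]$ with probability at least $\kappa$. With probability at least $\kappa^{m+1}$ it does so for every $k$. On that event, since $0<H_k\mathbf I\le1$,
$$|u_n|\ge\frac{73C}n,\qquad\max_k|g_k|B_k\le\frac{2\,(32+4)}n=\frac{72}n,$$
so (3.1) fails. If $m=o(\log n)$, then $\kappa^{m+1}=n^{-o(1)}$, whereas (3.2) allows a failure probability of only $O(m/n)$. ∎

**Remark C.1.** Without the condition on $\gamma$, no uniform $C$ works in (i), however large $m$ is. Let $X$ be symmetric, with $|X|=2$ with probability $1/N$ and $|X|=1$ otherwise. For $0<\tau\le1$ put
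$$l(x,\theta)=|x|\theta^2/2-\tau\operatorname{sign}(x)\,\theta.$$
The conditions hold with $\lambda_-=\rho=1/2$, $\lambda_+=2$ and $L=M=1$, and $\mathbf I=1+1/N$. With probability at least $1/8$, all $|X_i|$ equal $1$ and the signs do not sum to zero. On that event
$$|u_n|=\frac{|\bar g|}{N+1}\ge\frac{\tau}{N(N+1)},\qquad\max_k|g_k|B_k\le16\tau^2.$$
So (3.1) fails when $\tau$ is small enough.

### C.2 Proof of Corollary 3.1

By (C.1) and the Cauchy–Schwarz inequality, the right side of (3.4) has expectation $O(p/n)$, and $\mathbb E\|\mathbf I^{-1}\bar g\|=O(\sqrt{p/N})$. Markov's inequality gives both rates.

If $m=o(\sqrt N/p)$, then $mp^2=o(n)$, so $\delta_n\to0$. Moreover $\sqrt N\,p/n=(m+1)p/\sqrt N\to0$, so $\sqrt N\|u_n\|\to0$ in probability. The limit law follows from the central limit theorem for $\bar g$ and Slutsky's lemma. ∎

### C.3 Proof of Theorem 3.2

This is the standard Lasso argument. By (B.4),
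$$\|A\Delta\|_\infty\le\|\bar g\|_\infty+48R_n\le\lambda_n/2.$$
Put $h=\hat\theta_{\text{Pen-CASE}}-\theta^*$. Optimality in (2.2) gives $Ah=A\Delta-\lambda_nz$, where $z$ is a subgradient of $\|\cdot\|_1$ at $\theta^*+h$.

Let $S$ be the support of $\theta^*$. For $j\notin S$ we have $h_jz_j=|h_j|$, and so $h_j(Ah)_j\le0$. For $j\in S$ we have $|(Ah)_j|\le3\lambda_n/2$. By (B.3),
$$\frac\mu4\|h\|^2\le h^\top Ah\le\frac32\lambda_n\sqrt s\,\|h\|,$$
which gives $\|h\|\le6\sqrt s\,\lambda_n/\mu$. ∎
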